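\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\FF}{\mathcal F}
\newcommand{\ES}{\mathcal S}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\qn}{q^{(n)}}
\newcommand{\xn}{x^{(n)}}
\newcommand{\qb}{\bar q}
\newcommand{\pb}{\bar p}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\smallskip\noindent}

\title{On Entropy Sums as Lower Bounds of the ELBO\\ for Non-Constant Base Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

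\begin{document}
\maketitle

\begin{abstract}
\noindent At stationary points of learning, the evidence lower bound (ELBO) of a suitably parameterized exponential family model with constant base measures equals a sum of three entropies. For Poisson observables and other non-constant base measures, the known equality uses modified `pseudo' entropies. We ask what the ordinary Shannon entropies still say about the ELBO in this case. Call a stationary point saturated if appending one binary latent of a simple explicit form cannot raise the ELBO. We show that the entropy sum is a lower bound of the ELBO at saturated points if the negative logarithms of the base measures have L\'evy--Khintchine representations. Essentially, the reciprocal of each base measure has to be the moment generating function of an infinitely divisible law. For natural exponential families on open convex sets or on integer intervals, we prove that this criterion is also necessary. It holds for the Poisson and binomial families, and it fails for the hyperbolic secant, inverse Gaussian and Wishart families. The results apply to finite data sets and to any well-behaved variational distributions. For $D$ Poisson observables we give two-sided bounds at all stationary points. In particular, the maximal log-likelihood over Poisson mixtures exceeds the entropy sum by an amount between $0$ and $D/2$ nats, and both constants are optimal.
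\end{abstract}

\section{Introduction}

Let a generative model have prior $p_\Psi(z)$ and observable distribution $p_\Theta(x\,|\,z)$. Given data points $x^{(1)},\dots,x^{(N)}$ and variational distributions $\qn(z)$ with average $\qb=\frac1N\sum_n\qn$, we compare the ELBO $\FF$ with the entropy sum $\ES$:
\begin{align}
\FF&=\frac1N\sum_n \HH[\qn]+\frac1N\sum_n\EE_{\qn}\log\big(p_\Psi(z)\,p_\Theta(\xn\,|\,z)\big),\\
\ES&=\frac1N\sum_n \HH[\qn]-\HH[p_\Psi(z)]-\EE_{\qb}\,\HH[p_\Theta(x\,|\,z)].
\end{align}
L\"ucke and Warnken \cite{LW} proved that $\FF=\ES$ at all stationary points if both model distributions are exponential families with constant base measure and a parameterization criterion holds. For a non-constant base measure $h$, such as $h(x)=1/x!$ for counts, they restore an equality by absorbing $h$ into the measure of integration. This changes the entropies, and it leaves open how the Shannon entropy sum $\ES$ itself relates to the ELBO.

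At an arbitrary stationary point, $\FF-\ES$ can have either sign. A single Poisson distribution fitted to the data $\{m,m\}$ has $\FF>\ES$, while the same distribution fitted to $\{0,2m\}$ has $\FF-\ES\to-\infty$ as $m\to\infty$. In the second case, however, the model plainly lacks a latent variable. We therefore ask whether the sign is determined once one further binary latent is of no use. Stationary points with this property will be called \emph{saturated}.

The answer depends on the base measure alone. For a prior with constant base measure and observables with sufficient statistic $T$, we obtain
\begin{equation}\label{eq:intro}
\FF\ \ge\ \ES\quad\text{at saturated stationary points}
\end{equation}
provided that, for some reference point $x_0$,
\begin{equation}\label{eq:ID}
\frac{h(x_0)}{h(x)}=\EE\, e^{Y\cdot(T(x)-T(x_0))}\quad\text{with an infinitely divisible random vector }Y.
\end{equation}
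For natural families on open convex sets, (\ref{eq:ID}) is also necessary for (\ref{eq:intro}). On integer intervals the same is true once $Y$ is allowed to jump to infinity. The condition does not concern infinite divisibility of the observables themselves. The binomial distribution is not infinitely divisible and satisfies it, while the hyperbolic secant distribution is infinitely divisible and violates it.

\medskip
\noindent\textbf{Own contributions.}
Theorem~\ref{th:bound} proves (\ref{eq:intro}) and also allows a non-constant base measure in the prior. Theorem~\ref{th:char} proves the converse in a strong form: if the criterion fails, the bound fails for a finite data set at a global maximum of the likelihood over all mixtures. The theorem also shows that the criterion is equivalent to a maximum entropy property of the family. Theorem~\ref{th:poisson} treats Poisson observables without assuming saturation. It bounds $\ES-\FF$ in terms of the gain that one more latent can achieve, and it bounds $\FF-\ES$ by half a nat per observable.

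\medskip
\noindent\textbf{Relation to other contributions.}
Entropy sums were studied under idealized conditions in \cite{LH}, for Gaussian variational autoencoders in \cite{Damm}, for sparse coding in \cite{Vel}, and for general exponential families in \cite{LW,Warn}. These works establish equalities, with pseudo entropies whenever the base measure is not constant. Our starting point, Lemma~\ref{lem:gap}, is a rearrangement of Theorem~2 of \cite{LW}.

Saturation is a variational counterpart of Lindsay's gradient criterion for maximum likelihood over mixing distributions \cite{Lin83}. For exact maximum likelihood mixtures, the comparison of moment generating functions that we use follows easily from that criterion. The binary latent we append is modeled on the addition of a hidden unit to a restricted Boltzmann machine \cite{LRB}. Infinite divisibility has appeared in mixture theory before: Lindsay \cite{Lin86} identified reweighted infinitely divisible laws as the mixing distributions that turn a one-parameter exponential family into a larger exponential family. On the non-negative integers, our criterion describes the infinitely divisible Stieltjes moment sequences studied by Tyan and by Berg, and the sequences belonging to the Poisson and negative binomial families are known examples (see \cite{Berg}).

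Maximum entropy properties of the Poisson distribution are known for Bernoulli sums \cite{Har}, for ultra-log-concave laws \cite{Joh}, and under domination in the convex order \cite{Yu,Daly}. Recently, Chen and Wang \cite[Sec.~5.3]{CW} derived such a property for product Poisson laws from a comparison of moment generating functions. The Poisson case of the implication (C)$\Rightarrow$(B) in Theorem~\ref{th:char} should therefore be credited to them. To our knowledge, the bound on the ELBO and the determination of the families for which the bound or the maximum entropy property holds are new.

\section{Generative Models, Saturation and Base Measures}\label{sec:models}

We write an exponential family on a measure space $\Omega$ as
\[
f_\eta(x)=h(x)\exp\big(\eta\cdot T(x)-A(\eta)\big),\qquad g(x):=-\log h(x),
\]
with $h>0$ and $T(x)\in\RR^L$. The natural parameter set $\{A<\infty\}$ is taken to be open and non-empty. All members are taken to have finite entropy, so that $g$ is integrable under each of them. The family used for the prior is denoted by $f^0_\zeta$, with $h_0,g_0,T_0,A_0$.

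\begin{definition}[Generative Model]\label{def:model}
We consider models with $p_\Psi(z)=f^0_{\zeta(\Psi)}(z)$ and $p_\Theta(x\,|\,z)=f_{\eta(z;\Theta)}(x)$ that satisfy the parameterization criterion of \cite{LW}. That is, there are vectors $\alpha(\Psi)$ and $\beta(\Theta)$ such that
\begin{equation}\label{eq:param}
\zeta(\Psi)=\frac{\partial\zeta(\Psi)}{\partial\Psi^{\mathrm T}}\,\alpha(\Psi)
\qquad\text{and}\qquad
\eta(z;\Theta)=\frac{\partial\eta(z;\Theta)}{\partial\Theta^{\mathrm T}}\,\beta(\Theta)\quad\text{for all }z.
\end{equation}
The parameters $\Psi$, $\Theta$ and those of the variational distributions are separate.
\end{definition}

We abbreviate $\eta(z)=\eta(z;\Theta)$. The empirical distribution, the distribution of reconstructions, and the cumulant generating functions of the model are
\begin{gather*}
u=\frac1N\sum_n\delta_{\xn},\qquad \pb(x)=\EE_{\qb}\,f_{\eta(z)}(x),\\
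\Lambda_z(t)=A(\eta(z)+t)-A(\eta(z)),\qquad \Lambda^0(t)=A_0(\zeta+t)-A_0(\zeta),
\end{gather*}
where the last two may equal $+\infty$. Variational distributions are always assumed to be well behaved in the following sense. All terms of $\FF$ and $\ES$ are finite, $T$ and $g$ are integrable under $\pb$, $T_0$ and $g_0$ are integrable under $\qb$, and $\FF$ can be differentiated in $\Psi$ and $\Theta$ under the integral sign.

\begin{definition}[Switches and Saturation]\label{def:switch}
Let $\eps>0$, and let $t$ be such that $\Lambda_z(t)<\infty$ for $\qb$-almost all $z$. A \emph{switch} on the observables is an additional latent $b\in\{0,1\}$ with
\[
p(b=1\,|\,z)=\frac{\eps e^{\Lambda_z(t)}}{1+\eps e^{\Lambda_z(t)}},\qquad p(x\,|\,z,b)=f_{\eta(z)+bt}(x),
\]
where we set $b=0$ if $\Lambda_z(t)=\infty$. The variational distributions are extended by an independent factor under which $b=1$ has odds $\eps e^{t\cdot T(\xn)}$.

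A switch on the prior is a latent $b$ with prior odds $\eps e^{\Lambda^0(t)}$, with $p(z\,|\,b)=f^0_{\zeta+bt}(z)$, and with variational odds $\eps e^{t\cdot T_0(z)}$ given $z$.

A stationary point is \emph{saturated} if no switch on a distribution with non-constant base measure increases the ELBO.
\end{definition}

Nothing is retrained when a switch is appended, and its effect is explicit. For a switch on the observables, both values of $b$ give
\[
\frac{p(\xn,b\,|\,z)}{\qn(b)}=f_{\eta(z)}(\xn)\,\frac{1+\eps e^{t\cdot T(\xn)}}{1+\eps e^{\Lambda_z(t)}} .
\]
The same calculation applies to the prior. The two kinds of switches therefore change the ELBO by
\begin{align}
G(t,\eps)&=\EE_u\log\big(1+\eps e^{t\cdot T}\big)-\EE_{\qb}\log\big(1+\eps e^{\Lambda_z(t)}\big),\label{eq:gain}\\
G_0(t,\eps)&=\EE_{\qb}\log\big(1+\eps e^{t\cdot T_0}\big)-\log\big(1+\eps e^{\Lambda^0(t)}\big).\label{eq:gain0}
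\end{align}
For shifts $t$ that do not define a switch, these expressions equal $-\infty$. The marginal distribution of an extended model is again a mixture of the $f_\eta$. Hence a stationary point is saturated whenever its ELBO equals the maximal average log-likelihood over all such mixtures.

We now state the condition on base measures.

\begin{definition}[Base Measure Criterion]\label{def:levy}
Let $e_t(\tau)=e^{t\cdot\tau}-(1+t\cdot\tau)\one\{|t|\le1\}$, which is non-negative. A function $\varphi\colon\Omega\to\RR$ is a \emph{L\'evy exponent} if
\begin{equation}\label{eq:LK}
\varphi=a_0+a\cdot T+\tfrac12T^{\mathrm T}CT+\int e_t(T)\,\nu(\dd t)+\sum_j c_j\one\{w_j\cdot T=\omega_j\}.
\end{equation}
Here $C$ is positive semidefinite, and $\nu$ is a $\sigma$-finite positive measure on $\RR^L\setminus\{0\}$ with $\int_{|t|\le1}|t|^2\nu(\dd t)<\infty$. The finitely many \emph{boundary terms} have $c_j\ge0$, $w_j\neq0$ and $\omega_j=\sup_\Omega w_j\cdot T<\infty$. A base measure $h$ satisfies the \emph{base measure criterion} if $g=-\log h$ is a L\'evy exponent.
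\end{definition}

Boundary terms are limits of $e^{s(w_j\cdot T-\omega_j)}$ as $s\to\infty$, so they correspond to jumps to infinity. They vanish if $T(\Omega)$ is open. L\'evy exponents form a convex cone, and the criterion for conditionally independent observables follows from the criterion for each of them.

\begin{lemma}\label{lem:basic}
(A) The function $g$ has a representation (\ref{eq:LK}) without boundary terms if and only if (\ref{eq:ID}) holds.

(B) Let $T(x)=x\in\RR$. Suppose $\varphi$ extends to an open interval on which $\varphi''(x)=\int e^{tx}\rho(\dd t)$ for a positive measure $\rho$. Then $\varphi$ is a L\'evy exponent.
\end{lemma}

\begin{proof}
(A) Put $\tau_0=T(x_0)$. By \cite[Theorems 8.1 and 25.17]{Sato}, the cumulant generating functions of infinitely divisible laws, evaluated at $\tau-\tau_0$, are exactly the sums of a linear term, a non-negative quadratic term, and
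\[
\int\big(e^{t\cdot(\tau-\tau_0)}-1-t\cdot(\tau-\tau_0)\one\{|t|\le1\}\big)\,\nu_Y(\dd t),\qquad \int\min(1,|t|^2)\,\nu_Y(\dd t)<\infty .
\]
Relate the measures by $\nu_Y(\dd t)=e^{t\cdot\tau_0}\nu(\dd t)$. The integrand with respect to $\nu$ then differs from $e_t(\tau)$ by an affine function of $\tau$. Its coefficients are $O(|t|^2)$ for $|t|\le1$, and it equals $-e^{t\cdot\tau_0}$ for $|t|>1$. It is $\nu$-integrable under either description, so the two descriptions agree.

(B) Take $C=\rho(\{0\})$ and $\nu(\dd t)=t^{-2}\rho(\dd t)$ for $t\ne0$. Both sides of (\ref{eq:LK}) then have the same second derivative.
\end{proof}

The first two examples use $(\log\Gamma)''(y)=\int_0^\infty se^{-sy}(1-e^{-s})^{-1}\dd s$ for $y>0$.

\begin{example}[Poisson and Binomial]\label{ex:counts}
For the Poisson family, $g(x)=\log\Gamma(x+1)$ and
\[
g''(x)=\int_0^\infty e^{-sx}\frac{s}{e^s-1}\,\dd s .
\]
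The criterion holds by Lemma~\ref{lem:basic}, with $C=0$. For the binomial family with $n$ trials, $g(x)=\log x!+\log(n-x)!$ up to a constant. The second summand has the reflected representation, so the criterion holds again.
\end{example}

\begin{example}[Gaussian, Gamma and Negative Binomial]\label{ex:shape}
A Gaussian with fixed variance has a convex quadratic $g$ and satisfies the criterion. For a fixed shape $r>0$, the gamma family has $h(x)=x^{r-1}$ and the negative binomial family has $h(x)=\Gamma(x+r)/x!$. Respectively,
\[
g''(x)=(r-1)\int_0^\infty e^{-sx}s\,\dd s
\qquad\text{and}\qquad
g''(x)=\int_0^\infty e^{-sx}\,\frac{s\,(e^{-s}-e^{-rs})}{1-e^{-s}}\,\dd s .
\]
In both cases $g$ is a L\'evy exponent for $r\ge1$, and $-g$ is one for $r\le1$.
\end{example}

\begin{example}[Counter-Examples]\label{ex:counter}
For the following natural families, neither $g$ nor $-g$ is a L\'evy exponent.

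The generalized hyperbolic secant family has $g(x)=\sum_{j\ge0}\log(1+x^2/(r+2j)^2)$ on $\RR$, up to a constant \cite{Morris}. This function is even, non-constant and $O(|x|)$. A non-affine L\'evy exponent on $\RR$, in contrast, satisfies
\[
\varphi(x)+\varphi(-x)-2\varphi(0)=Cx^2+\int(2\cosh(tx)-2)\,\nu(\dd t)\ge cx^2\quad\text{for some }c>0 .
\]

The inverse Gaussian family with fixed shape $r$ has $g(x)=\frac32\log x+r/(2x)$. Its second derivative changes sign, whereas L\'evy exponents on open convex sets are convex.

The Wishart family on positive definite matrices of size $k\ge2$, with a fixed number of degrees of freedom above $k+1$, has $g(x)=-c\log\det x$ with $c>0$. The function $-g$ is not convex. If $g$ were a L\'evy exponent, then by Lemma~\ref{lem:basic} every power $(\det x)^{-s}$ with $s>0$ would be the Laplace transform of a positive measure. By Gindikin's theorem \cite{Gin} this is false for $0<s<1/2$.
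\end{example}

\section{Entropy Sums as Bounds at Saturated Stationary Points}\label{sec:bound}

The proof of the bound rests on two lemmas. The first locates the difference $\FF-\ES$ in the base measures.

\begin{lemma}\label{lem:gap}
At every stationary point of a model of Definition~\ref{def:model},
\begin{equation}\label{eq:gap}
\FF-\ES=\big(\EE_{\pb}\,g-\EE_u\,g\big)+\big(\EE_{p_\Psi}g_0-\EE_{\qb}\,g_0\big).
\end{equation}
\end{lemma}

\begin{proof}
By definition,
\begin{equation}\label{eq:rawgap}
\FF-\ES=\frac1N\sum_n\EE_{\qn}\big\{\HH[f_{\eta(z)}]+\log f_{\eta(z)}(\xn)\big\}+\EE_{\qb}\big\{\HH[p_\Psi]+\log p_\Psi(z)\big\}.
\end{equation}
Every exponential family satisfies
\[
\HH[f_\eta]+\log f_\eta(x)=\EE_{f_\eta}g-g(x)+\eta\cdot\big(T(x)-\nabla A(\eta)\big).
\]
We insert this into both parts of (\ref{eq:rawgap}). By (\ref{eq:param}), the last summand averages to $\beta\cdot\nabla_\Theta\FF$ in the first part and to $\alpha\cdot\nabla_\Psi\FF$ in the second. Both vanish at a stationary point.
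\end{proof}

For distributions $P$ and $Q$ on $\Omega$ we write $P\preceq Q$ if $T$ has the same finite mean under both and
\[
\EE_P\,e^{t\cdot T}\le\EE_Q\,e^{t\cdot T}\quad\text{for all }t\in\RR^L .
\]

\begin{lemma}\label{lem:compare}
Let $P\preceq Q$, and let $\varphi$ be a $Q$-integrable L\'evy exponent. If $C\neq0$, assume that $\EE_Qe^{t\cdot T}$ is finite near $t=0$. Then $\varphi$ is $P$-integrable and $\EE_P\varphi\le\EE_Q\varphi$.
\end{lemma}

\begin{proof}
The affine part of (\ref{eq:LK}) has equal expectations. All other terms are non-negative, so we may compare them one by one. We have $\EE_Pe_t(T)\le\EE_Qe_t(T)$ for each $t$, and Tonelli's theorem covers the integral. For a boundary term, let $s\to\infty$ in
\[
\EE_Pe^{s(w_j\cdot T-\omega_j)}\le\EE_Qe^{s(w_j\cdot T-\omega_j)},
\]
where the integrands are bounded by one. If $C\ne0$, the function $\EE_Qe^{t\cdot T}-\EE_Pe^{t\cdot T}$ is smooth near $t=0$ and has a minimum there. Its Hessian $\EE_QTT^{\mathrm T}-\EE_PTT^{\mathrm T}$ is thus positive semidefinite, which covers the quadratic term.
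\end{proof}

\begin{theorem}[Entropy Sums as Bounds]\label{th:bound}
Consider a saturated stationary point of a model of Definition~\ref{def:model} at which $\EE_{\qb}\Lambda_z(t)<\infty$ for $t$ near $0$.
\begin{itemize}
\item[(A)] If $g$ and $g_0$ are L\'evy exponents, then $\FF\ge\ES$.
\item[(B)] If $-g$ and $-g_0$ are L\'evy exponents, then $\FF\le\ES$.
\end{itemize}
If the representation of $\pm g$ has $C\neq0$, we also require $\EE_{\qb}\,e^{\Lambda_z(t)}<\infty$ for $t$ near $0$.
\end{theorem}

The two tail conditions hold automatically for finite latent spaces. They also impose nothing on Poisson or binomial observables, for which $C=0$ and $\Lambda_z(t)$ is bounded by a multiple of the mean.

\begin{proof}
We determine the sign of each bracket in (\ref{eq:gap}). A bracket that belongs to a constant base measure is zero. We may therefore use $G\le0$ for the first bracket and $G_0\le0$ for the second.

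\step{Switches that are rarely on}
From $G\le0$ and $\log(1+y)\le y$ we obtain, for all $t$,
\[
\EE_u\Big\{\frac1\eps\log\big(1+\eps e^{t\cdot T}\big)\Big\}\le\EE_{\qb}\,e^{\Lambda_z(t)}=\EE_{\pb}\,e^{t\cdot T}.
\]
As $\eps\to0$, Fatou's lemma gives $\EE_ue^{t\cdot T}\le\EE_{\pb}e^{t\cdot T}$.

\step{Switches that are almost always on}
Subtracting $\log\eps$ from both terms of (\ref{eq:gain}) gives
\[
t\cdot\EE_uT\le\EE_u\log\big(\eps^{-1}+e^{t\cdot T}\big)\le\EE_{\qb}\log\big(\eps^{-1}+e^{\Lambda_z(t)}\big).
\]
For small $t$ the function $\Lambda_z(t)$ is $\qb$-integrable, by assumption and because $\Lambda_z(t)\ge t\cdot\nabla A(\eta(z))$. Letting $\eps\to\infty$ thus yields $t\cdot\EE_uT\le\EE_{\qb}\Lambda_z(t)$. Now put $t=sw$ and divide by $s>0$. By convexity, $\Lambda_z(sw)/s$ decreases to $w\cdot\nabla A(\eta(z))$ as $s\downarrow0$. Hence $w\cdot\EE_uT\le w\cdot\EE_{\pb}T$ for all $w$, and the two means agree.

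\step{Conclusion}
We have shown $u\preceq\pb$. The only property of $u$ that entered was integrability of $T$. The same two steps applied to (\ref{eq:gain0}) therefore give $\qb\preceq p_\Psi$ for the statistic $T_0$. No tail condition is needed here, since $\Lambda^0$ is finite near $0$. By Lemma~\ref{lem:compare}, both brackets in (\ref{eq:gap}) are non-negative in case (A) and non-positive in case (B).
\end{proof}

Constant base measures fall under both (A) and (B), and saturation is then an empty requirement. This is the equality of \cite{LW}.

\section{Necessity of the Base Measure Criterion}\label{sec:char}

We now show that the criterion cannot be weakened. In this section $T(x)=x$, and we consider two cases. In the \emph{continuous case}, $\Omega\subseteq\RR^L$ is open and convex with Lebesgue measure, and $h$ is continuous. In the \emph{integer case}, $\Omega$ is a finite or infinite interval of $\mathbb Z$ with counting measure.

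\begin{definition}[Test Measures]
A \emph{test measure} is a finitely supported signed measure $\sigma$ on $\Omega$ with total mass zero such that $\hat\sigma(t):=\int e^{t\cdot x}\sigma(\dd x)\ge0$ for all $t$.
\end{definition}

Since $\hat\sigma$ has a minimum at $t=0$, a test measure integrates every affine function to zero. The next two lemmas are proved in Appendix~\ref{app:lemmas}. The first provides a witness whenever the criterion fails. The second will turn that witness into a finite data set.

\begin{lemma}\label{lem:dual}
Let $\varphi\colon\Omega\to\RR$ be continuous. If $\int\varphi\,\dd\sigma\ge0$ for all test measures $\sigma$, then $\varphi$ is a L\'evy exponent.
\end{lemma}

\begin{lemma}\label{lem:finite}
Let $p$ be a positive probability density on $\Omega$ under which $x$ and $g$ are integrable. In the integer case, assume that its mean $m$ is an integer with $m\pm1\in\Omega$. Then for each $\delta>0$ there is a finite data set in $\Omega$ whose empirical distribution satisfies $u\preceq p$ and $|\EE_ug-\EE_pg|<\delta$.
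\end{lemma}

\begin{theorem}[Characterization]\label{th:char}
In both cases, the following statements about the family $f_\eta$ are equivalent.
\begin{itemize}
\item[(A)] For every finite data set and every model of Definition~\ref{def:model} with these observables, finitely many latent states and constant $h_0$, all saturated stationary points satisfy $\FF\ge\ES$.
\item[(B)] Every member $f_\eta$ has maximal Shannon entropy among all densities $p$ on $\Omega$ with $\EE_pe^{t\cdot x}\le\EE_{f_\eta}e^{t\cdot x}$ for all $t$.
\item[(C)] The function $g=-\log h$ is a L\'evy exponent.
\end{itemize}
If (C) fails, there is a finite data set for which a single member $f_\eta$ maximizes the likelihood over all mixtures of the family and has $\FF<\ES$. Moreover, (A) holds with $\FF\le\ES$ in place of $\FF\ge\ES$ if and only if $-g$ is a L\'evy exponent.
\end{theorem}

\begin{proof}
We first assume (C), and then construct counter-examples when it fails.

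\step{Sufficiency}
Statement (A) is contained in Theorem~\ref{th:bound}. For $p$ as in (B), both moment generating functions are finite near $0$ and their difference has a minimum there. The means thus agree and $p\preceq f_\eta$. Gibbs' inequality and Lemma~\ref{lem:compare} give
\[
\HH[p]\le-\EE_p\log f_\eta=\HH[f_\eta]+\EE_pg-\EE_{f_\eta}g\le\HH[f_\eta].
\]

\step{Failure of (C) implies failure of (B)}
By Lemma~\ref{lem:dual} there is a test measure with $\int g\,\dd\sigma<0$. In the integer case let $\xi$ be its mass function. In the continuous case let $\xi$ be the convolution of $\sigma$ with the uniform density on a small ball around $0$. The convolution multiplies $\hat\sigma$ by a positive function, and $g$ is continuous. In both cases $\xi$ is therefore bounded, has compact support in $\Omega$, integrates affine functions to zero, and satisfies
\[
\int e^{t\cdot x}\,\xi\ge0\ \text{ for all }t,\qquad \int g\,\xi<0 .
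\]

In the continuous case take any $\eta$. In the integer case $\Omega$ has at least three points, because $g$ is not affine, and we take $\eta$ such that the mean of $f_\eta$ is an integer $m$ with $m\pm1\in\Omega$. This is possible since the means of the family fill the interior of the convex hull of $\Omega$ \cite[Theorem~3.6]{Brown}. For small $\eps>0$, the function $p_\eps=f_\eta-\eps\xi$ is a positive density with
\begin{equation}\label{eq:peps}
p_\eps\preceq f_\eta\qquad\text{and}\qquad\EE_{p_\eps}g>\EE_{f_\eta}g .
\end{equation}
Statement (B) fails because
\[
\frac{\dd}{\dd\eps}\HH[p_\eps]\Big|_{\eps=0}=\int(1+\log f_\eta)\,\xi=-\int g\,\xi>0 .
\]

\step{Failure of (C) implies failure of (A)}
By (\ref{eq:peps}) and Lemma~\ref{lem:finite}, there is a finite data set with $u\preceq f_\eta$ and $\EE_ug>\EE_{f_\eta}g$. Consider the model with one latent state and $\Theta=\eta$. It satisfies (\ref{eq:param}), and $\eta$ is stationary because the means agree. For every other member of the family,
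\[
\EE_u\frac{f_{\eta+t}}{f_\eta}=\frac{\EE_ue^{t\cdot x}}{\EE_{f_\eta}e^{t\cdot x}}\le1 .
\]
Every mixture $p$ of the family consequently satisfies $\EE_u\log(p/f_\eta)\le\log\EE_u(p/f_\eta)\le0$. So $f_\eta$ maximizes the likelihood over all mixtures, and the stationary point is saturated. Lemma~\ref{lem:gap} gives $\FF-\ES=\EE_{f_\eta}g-\EE_ug<0$.

\step{The reverse inequality}
Sufficiency is part (B) of Theorem~\ref{th:bound}. If $-g$ is not a L\'evy exponent, Lemma~\ref{lem:dual} provides a test measure with $\int g\,\dd\sigma>0$. The construction above then produces a saturated stationary point with $\FF>\ES$.
\end{proof}

Together with Examples~\ref{ex:counts} to \ref{ex:counter}, the theorem gives the following classification. It includes all six families with quadratic variance function \cite{Morris}. Variances and shapes are held fixed.

\begin{center}
\begin{tabular}{ll}
\hline
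Observable family & At saturated stationary points\\
\hline
Gaussian, Poisson, binomial & $\FF\ge\ES$\\
Gamma and negative binomial, $r\ge1$ & $\FF\ge\ES$\\
Gamma and negative binomial, $r\le1$ & $\FF\le\ES$\\
Hyperbolic secant, inverse Gaussian, Wishart & both signs occur\\
\hline
\end{tabular}
\end{center}

Log-concavity of $h$ is not enough for the bound, as a small instance shows. Take $\Omega=\{0,\dots,4\}$, $h=(1,2,4,2,1)$, and twenty data points with frequencies $(1,8,2,8,1)$. For $\eta=0$ we have $\EE_{f_\eta}e^{tx}-\EE_ue^{tx}=(e^t-1)^4/20$. Hence $f_\eta$ is optimal among all mixtures, and yet $\FF-\ES=-\frac15\log2$.

\section{Two-Sided Bounds for Poisson Observables}\label{sec:poisson}

Learning will rarely end at an exactly saturated point. For count data we now give bounds that hold at every stationary point and involve only switches that lower a single rate. We use Malmst\'en's formula
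\begin{equation}\label{eq:malm}
\log x!=\int_0^\infty\Big(xe^{-s}-\frac{1-e^{-sx}}{e^s-1}\Big)\frac{\dd s}{s}.
\end{equation}
It follows by summing $\log j=\int_0^\infty(e^{-s}-e^{-js})\,\dd s/s$ over $j\le x$, which also shows that the integrand is non-negative. The upper bound needs the following lemma, proved in Appendix~\ref{app:poisson}. For general log-concave laws on the integers, the optimal constant in the lemma would be $1$ \cite{MT}.

\begin{lemma}\label{lem:half}
For all $\lambda>0$ and $x\in\mathbb N_0$ we have $\HH[\Poi(\lambda)]+\log\Poi(x;\lambda)<\frac12$. The left-hand side tends to $\frac12$ for $x=\lambda\to\infty$.
\end{lemma}

\begin{theorem}[Poisson Observables]\label{th:poisson}
Consider a model of Definition~\ref{def:model} with constant $h_0$ and $p_\Theta(x\,|\,z)=\prod_{d=1}^D\Poi(x_d;\lambda_d(z))$, where each $\log\lambda_d(z)$ has its own additive bias parameter. Let $v_d$ be the empirical variance of $x_d$. Let $\Delta_d\ge0$ be the supremum of $G(t,\eps)$ over all $\eps>0$ and all shifts with $t_d\le0$ and all other entries zero. Then at all stationary points
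\begin{equation}\label{eq:two}
-\sum_{d=1}^D\sqrt{v_d\Delta_d}\,\Big(1+4\log\Big(1+\tfrac12\sqrt{v_d/\Delta_d}\Big)\Big)\ \le\ \FF-\ES\ <\ \frac D2,
\end{equation}
where summands with $v_d\Delta_d=0$ are read as zero. If all $\Delta_d$ vanish, then $\FF>\ES$.
\end{theorem}

\begin{proof}
By the proof of Lemma~\ref{lem:gap}, the prior part of (\ref{eq:rawgap}) vanishes. The upper bound then follows from Lemma~\ref{lem:half}.

\step{The difference as an integral}
Stationarity in the biases gives $\EE_ux_d=\EE_{\pb}x_d$. From (\ref{eq:gap}) and (\ref{eq:malm}) we obtain
\begin{equation}\label{eq:pgap}
\ES-\FF=\sum_d\int_0^\infty\frac{\delta_d(s)}{s(e^s-1)}\,\dd s,\qquad \delta_d(s):=\EE_ue^{-sx_d}-\EE_{\pb}e^{-sx_d}.
\end{equation}

\step{Two bounds for the integrand}
Fix $d$ and omit the index. Let $m$ be the common mean and $M=\EE_{\pb}e^{-sx}\in(0,1]$. Jensen's inequality gives $M\ge e^{-sm}$, and Taylor's formula gives $\EE_ue^{-sx}\le e^{-sm}+s^2v/2$. Hence
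\begin{equation}\label{eq:b1}
\delta(s)\le s^2v/2 .
\end{equation}
Next let $0<a\le\frac12$, and consider the switch with shift $-s$ and $\eps=a/(1-aM)$. We apply Jensen's inequality to the second term of (\ref{eq:gain}), and then use $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$. As the variance of $e^{-sx}$ under $u$ is at most $s^2v$, this gives
\[
\Delta\ge\EE_u\log\frac{1+\eps e^{-sx}}{1+\eps M}=\EE_u\log\big(1+a(e^{-sx}-M)\big)\ge a\delta(s)-a^2\big(s^2v+\delta(s)^2\big).
\]
If $\delta(s)>0$, then $a^2\delta(s)^2\le a\delta(s)/2$. In all cases we conclude that
\begin{equation}\label{eq:b2}
\delta(s)\le2\Delta/a+2as^2v .
\end{equation}

\step{Conclusion}
If $v=0$, then $\delta\le0$ by (\ref{eq:b1}). If $\Delta=0$, then $\delta\le0$ by (\ref{eq:b2}) with $a\to0$. Otherwise put $s_0=2\sqrt{\Delta/v}$. We use (\ref{eq:b1}) for $s<s_0$. For $s\ge s_0$ we use (\ref{eq:b2}) with $a=s_0/(2s)$, which gives $\delta(s)\le4s\sqrt{v\Delta}$. Therefore
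\[
\int_0^\infty\frac{\delta(s)\,\dd s}{s(e^s-1)}\le\frac{vs_0}2+4\sqrt{v\Delta}\int_{s_0}^\infty\frac{\dd s}{e^s-1}\le\sqrt{v\Delta}\,\big(1+4\log(1+1/s_0)\big),
\]
and the lower bound follows.

Finally, let all $\Delta_d$ vanish and suppose that $\FF=\ES$. The functions $\delta_d$ are continuous and non-positive, so they vanish identically by (\ref{eq:pgap}). Each $x_d$ then has the same law under $u$ and $\pb$. This is impossible, since the first law has finite support and the second does not.
\end{proof}

Thus, for Poisson observables and finite data, the equality $\FF=\ES$ never holds at a saturated stationary point. For mixtures the result takes a simple form. We allow zero rates because they occur at maximum likelihood solutions.

\begin{corollary}[Poisson Mixtures]
Let $x^{(1)},\dots,x^{(N)}\in\mathbb N_0^D$ not all be zero. Consider a maximum likelihood mixture of $K\ge N$ product Poisson distributions with rates in $[0,\infty)^D$, and let the $\qn$ be its posteriors. Then its average log-likelihood $\LL$ satisfies
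\[
\ES<\LL<\ES+D/2 .
\]
Neither of the constants $0$ and $D/2$ can be improved.
\end{corollary}

\begin{proof}
The maximum of the likelihood over all mixing distributions is attained with at most $N$ components \cite{Lin83}. The given mixture therefore attains it, and all $\Delta_d$ vanish. We discard components of weight zero. We have $\LL=\FF$, and the weights and rates maximize $\FF$ for fixed $\qn$, since otherwise $\LL$ could be increased. Hence
\[
\pi_c=\qb(c),\qquad\lambda_c=\frac{\sum_n\qn(c)\,\xn}{\sum_n\qn(c)} .
\]
These are the stationarity equations used for (\ref{eq:gap}) and (\ref{eq:pgap}). If $\lambda_{cd}=0$, then $\xn_d=0$ whenever $\qn(c)>0$, and the pair $(c,d)$ contributes zero to both (\ref{eq:gap}) and (\ref{eq:rawgap}). The proof of Theorem~\ref{th:poisson} thus applies, with strictness coming from any coordinate that has a positive rate.

If all data points equal $(k,\dots,k)$, all rates equal $k$, and $\LL-\ES\to D/2$ as $k\to\infty$ by Lemma~\ref{lem:half}. If one data point is $(1,\dots,1)$ and the others are zero, all rates are at most one and have average $1/N$. Then $\log x!\le x(x-1)$ and (\ref{eq:gap}) give $\LL-\ES\le D/N$.
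\end{proof}

\section{Discussion}

For many non-constant base measures, the equality of ELBO and entropy sum survives as an inequality, and we have identified these base measures. For the Poisson and binomial families the inequality has a direct reading. At a stationary point of a model of Definition~\ref{def:model} with constant $h_0$, an entropy sum above the ELBO proves that one more binary latent would improve the model. Theorem~\ref{th:poisson} makes this quantitative.

The appearance of infinite divisibility can be understood through the construction in \cite{Lin86}. If (\ref{eq:ID}) holds, then $h^{-s}$ is a Laplace transform for every $s>0$. Each normalizable density proportional to $h^{1-s}e^{\eta\cdot T}$ is then a mixture of the original family. Latent variables can thus imitate any slight flattening of the base measure. The bracket $\EE_ug-\EE_{\pb}g$ is the first-order gain from such a flattening, and Theorem~\ref{th:bound} shows that it is not positive once switches are exhausted.

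The sufficiency result covers arbitrary sufficient statistics. We proved necessity only for natural families on open convex sets and on integer intervals. Multivariate lattices would need further boundary terms in (\ref{eq:LK}), and we have not determined the exact criterion there. We also do not know whether the logarithm in (\ref{eq:two}) can be removed.

\appendix
\section*{Appendix}

\section{Proofs of Lemmas~\ref{lem:dual} and \ref{lem:finite}}\label{app:lemmas}

We use two classical results. By Schoenberg's theorem \cite[Theorem~3.2.2]{BCR}, if a real symmetric kernel $k$ satisfies $\sum_{ij}a_ia_jk(x_i,x_j)\ge0$ whenever $\sum_ia_i=0$, then $e^{sk}$ is positive semidefinite for all $s>0$. By the multivariate form of Widder's theorem \cite{Dev,Shu,Glo}, a continuous function $\phi$ on an open convex subset of $\RR^L$ for which $\phi((x+x')/2)$ is a positive semidefinite kernel is the Laplace transform of a positive measure on $\RR^L$.

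\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We treat the two cases separately.

\step{Continuous case}
For $x_i\in\Omega$ and $\sum_ia_i=0$, the measure $\sigma=\sum_{ij}a_ia_j\delta_{(x_i+x_j)/2}$ has $\hat\sigma(t)=(\sum_ia_ie^{t\cdot x_i/2})^2$ and is a test measure. Schoenberg's theorem therefore applies to the kernel $\varphi((x+x')/2)$, and Widder's theorem applies to $e^{\varphi/n}$ for every integer $n\ge1$. Fixing $x_0\in\Omega$, we obtain probability measures $\pi_n$ with
\[
e^{(\varphi(x)-\varphi(x_0))/n}=\int e^{t\cdot(x-x_0)}\pi_n(\dd t)\qquad\text{for }x\in\Omega .
\]
The moment generating functions of $\pi_1$ and of the $n$-fold convolution of $\pi_n$ agree near $0$, so the two laws coincide. Hence $\pi_1$ is infinitely divisible, and Lemma~\ref{lem:basic}(A), applied to $\varphi$, gives the claim.

\step{Integer case}
Let $\Omega^\circ=\{x:x\pm1\in\Omega\}$, and put $\kappa(x)=\varphi(x+1)-2\varphi(x)+\varphi(x-1)$ on $\Omega^\circ$. Let $(a_x)$ be finitely supported in $\Omega^\circ$. The measure $\sigma=\sum_xa_x(\delta_{x+1}-2\delta_x+\delta_{x-1})$ has $\hat\sigma(t)=(2\cosh t-2)\sum_xa_xe^{tx}$. The hypothesis thus yields
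\begin{equation}\label{eq:riesz}
\sum_xa_xe^{tx}\ge0\ \text{ for all }t\quad\Longrightarrow\quad\sum_xa_x\kappa(x)\ge0 .
\end{equation}
If $\Omega^\circ$ has at most one point, $\varphi$ is affine or a convex quadratic, and we are done.

Otherwise let $I=\{i,\dots,j\}\subseteq\Omega^\circ$ with $i<j$. Consider the vectors $(e^{tx}/(e^{ti}+e^{tj}))_{x\in I}$ together with their limits for $t\to\pm\infty$, which are the unit vectors at $j$ and $i$. They form a compact subset of the hyperplane $y_i+y_j=1$ and therefore generate a closed convex cone. By (\ref{eq:riesz}) and the separation theorem, this cone contains the restriction of $\kappa$ to $I$. So there is a finite positive measure $\rho_I$ with $\int e^{tx}\rho_I(\dd t)\le\kappa(x)$ on $I$, and with equality for $i<x<j$.

Let $I$ increase to $\Omega^\circ$. The measures $\rho_I$ are uniformly bounded on compact sets, so a subsequence converges vaguely to a measure $\rho$. This limit satisfies $\int e^{tx}\rho(\dd t)\le\kappa(x)$ on $\Omega^\circ$. If $x\pm1\in\Omega^\circ$, equality is preserved because
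\[
\int_{|t|>R}e^{tx}\rho_I(\dd t)\le e^{-R}\big(\kappa(x-1)+\kappa(x+1)\big)
\]
for all large $I$. Hence
\[
\kappa(x)=\int e^{tx}\rho(\dd t)+c_-\one\{x=\min\Omega^\circ\}+c_+\one\{x=\max\Omega^\circ\},\qquad c_\pm\ge0,
\]
where a term is omitted if the endpoint does not exist.

In (\ref{eq:LK}) we now take $C=\rho(\{0\})$, $\nu(\dd t)=\rho(\dd t)/(2\cosh t-2)$ for $t\ne0$, and the boundary terms $c_-\one\{x=\min\Omega\}$ and $c_+\one\{x=\max\Omega\}$. The integral converges at each $x\in\Omega$: for $|t|>1$, the ratio $e^{tx}/(2\cosh t-2)$ is at most a constant times $e^{tx'}$, where $x'\in\Omega^\circ$ is a point with $|x-x'|\le1$. The resulting L\'evy exponent has second difference $\kappa$, so it differs from $\varphi$ by an affine function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
It suffices to find a finitely supported $u$ with rational weights. Let $m$ be the mean of $p$.

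\step{Continuous case}
Fix a rational $\gamma\in(0,1)$ and a compact convex set $B\subset\Omega$ of $p$-probability at least $1-\gamma$. Let $p'$ be $p$ conditioned on $B$. Then $p''=(p-(1-\gamma)p')/\gamma$ is a probability density on $\Omega$, and its mean $m''$ lies in $\Omega$. As $B$ exhausts $\Omega$, we have $\EE_{p'}g\to\EE_pg$ and $m''\to m$.

Split $B$ into $J$ Borel sets of small diameter. For a large integer $n$, cut from each set as many pieces of $p'$-mass $1/n$ as possible. The remaining mass is a multiple of $1/n$ and less than $J/n$, and we cut it into pieces of mass $1/n$ as well. Let $u'$ give weight $1/n$ to the barycenter of each piece. These barycenters lie in $B$, where $g$ is bounded and uniformly continuous. So $\EE_{u'}g$ is arbitrarily close to $\EE_{p'}g$ if the diameters are small and then $n$ is large.

The distribution $u=(1-\gamma)u'+\gamma\delta_{m''}$ arises from $p$ by moving masses to their barycenters, so $u\preceq p$ by Jensen's inequality. Moreover, $\EE_ug$ can be brought arbitrarily close to $(1-\gamma)\EE_pg+\gamma g(m)$. Choosing $\gamma$ small at the outset proves the claim.

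\step{Integer case}
For $x\ne m$ choose rational numbers $0\le u(x)\le p(x)$, only finitely many of them non-zero, such that $\sum_{x\neq m}(p(x)-u(x))(1+|x|+|g(x)|)$ is small. The sums $\sum_{x>m}u(x)(x-m)$ and $\sum_{x<m}u(x)(m-x)$ are rational and close to the same positive number. We make them equal by scaling down the weights on one side by a rational factor close to one. The remaining mass is placed at $m$.

Then $u$ has mean $m$, and $\EE_ug$ is close to $\EE_pg$. The function $e^{t(x-m)}-1-t(x-m)$ is non-negative and vanishes at $m$. Its expectation under $u$ is therefore at most its expectation under $p$, which proves $u\preceq p$.
\end{proof}

\section{Proof of Lemma~\ref{lem:half}}\label{app:poisson}

The use of (\ref{eq:malm}) to represent the Poisson entropy by an integral is known (e.g.\ \cite{Kne}). We combine it with a sign-change argument.

\begin{proof}
It suffices to consider the mode $x=k=\lfloor\lambda\rfloor$. With $\theta=\lambda-k\in[0,1)$ and $X\sim\Poi(\lambda)$, the quantity to be bounded is
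\[
J(k,\theta)=\EE\log X!-\log k!-\theta\log\lambda .
\]

\step{Rates below one}
Let $k=0$. From $\log x!\le\binom x2\log2$ and $-\theta\log\theta\le(1-\theta^2)/2$ we get
\begin{equation}\label{eq:k0}
J(0,\theta)\le\tfrac12-\tfrac12(1-\log2)\,\theta^2<\tfrac12 .
\end{equation}

\step{An integral representation}
By (\ref{eq:malm}) and $\log\lambda=\int_0^\infty(e^{-s}-e^{-\lambda s})\,\dd s/s$,
\[
J(k,\theta)=\lim_{\eps\downarrow0}\int_\eps^\infty\Big(\theta e^{-\lambda s}-\frac{e^{-ks}}{e^s-1}+\frac{e^{-\lambda(1-e^{-s})}}{e^s-1}\Big)\frac{\dd s}{s}.
\]
Put $\ell(y)=-\log(1-y)$. The substitution $y=1-e^{-s}$ turns the integral of the third summand into $\int_{1-e^{-\eps}}^1e^{-\lambda y}\,\dd y/(y\ell(y))$. The interval $[1-e^{-\eps},\eps]$ has length asymptotic to $\eps^2/2$, and on it the integrand is asymptotic to $\eps^{-2}$. It thus contributes $\frac12$ in the limit, and
\begin{equation}\label{eq:J}
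\frac12-J(k,\theta)=\int_0^\infty e^{-(k+\theta)s}\,W_\theta(s)\,\frac{\dd s}{s},\qquad
W_\theta(s)=\frac{e^{\theta s}}{e^s-1}-\theta-\frac{\one\{s<1\}}{\ell(s)} .
\end{equation}
The integral converges absolutely because $W_\theta$ is bounded and $W_\theta(s)=O(s)$ near $0$.

\step{The sign of the kernel}
Let $0<s<1$. We have $\log\frac{e^s-1}{s}=\frac s2+\log\frac{\sinh(s/2)}{s/2}\le\frac s2+\frac{s^2}{24}$. Together with $e^y\ge1+y$, this gives
\[
\frac{se^{\theta s}}{e^s-1}-\theta s\ge1-\frac s2-\frac{s^2}{24}.
\]
On the other hand, the binomial series gives
\[
\frac{s}{\ell(s)}=\int_0^1(1-s)^a\,\dd a\le\int_0^1\Big(1-as-\frac{a(1-a)}2s^2\Big)\dd a=1-\frac s2-\frac{s^2}{12}.
\]
Hence $W_\theta(s)\ge s/24>0$ on $(0,1)$. On $[1,\infty)$, the function $W_\theta(s)=e^{-(1-\theta)s}/(1-e^{-s})-\theta$ decreases to $-\theta$.

\step{Conclusion}
For $\theta=0$, the function $W_0(s)/s$ is positive and integrable. By (\ref{eq:J}), $J(k,0)<\frac12$ and $J(k,0)\to\frac12$ as $k\to\infty$. For $\theta>0$ there is a point $s_*\ge1$ such that $W_\theta\ge0$ on $(0,s_*)$ and $W_\theta\le0$ on $(s_*,\infty)$. Then $e^{-ks}W_\theta(s)\ge e^{-ks_*}W_\theta(s)$ for all $s$. With (\ref{eq:J}) and (\ref{eq:k0}) we obtain
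\[
\tfrac12-J(k,\theta)\ge e^{-ks_*}\big(\tfrac12-J(0,\theta)\big)>0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Berg} C.~Berg. On powers of Stieltjes moment sequences, II. \emph{J. Comput. Appl. Math.} 199:23--38, 2007. arXiv:math/0412340.

\bibitem{BCR} C.~Berg, J.~P.~R. Christensen and P.~Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.

\bibitem{Brown} L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.

\bibitem{CW} Z.~Chen and S.~Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994, 2026.

\bibitem{Daly} F.~Daly. Negative dependence and stochastic orderings. \emph{ESAIM Probab. Stat.} 20:45--65, 2016. arXiv:1504.06493.

\bibitem{Damm} S.~Damm, D.~Forster, D.~Velychko, Z.~Dai, A.~Fischer and J.~L\"ucke. The ELBO of variational autoencoders converges to a sum of entropies. \emph{AISTATS}, 2023. arXiv:2010.14860.

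\bibitem{Dev} A.~Devinatz. The representation of functions as Laplace--Stieltjes integrals. \emph{Duke Math. J.} 22:185--191, 1955.

\bibitem{Gin} S.~G. Gindikin. Invariant generalized functions in homogeneous domains. \emph{Funct. Anal. Appl.} 9:50--52, 1975.

\bibitem{Glo} H.~Gl\"ockner. Positive definite functions on infinite-dimensional convex cones. \emph{Mem. Amer. Math. Soc.} 166(789), 2003.

\bibitem{Har} P.~Harremo\"es. Binomial and Poisson distributions as maximum entropy distributions. \emph{IEEE Trans. Inform. Theory} 47:2039--2041, 2001.

\bibitem{Joh} O.~Johnson. Log-concavity and the maximum entropy property of the Poisson distribution. \emph{Stochastic Process. Appl.} 117:791--802, 2007.

\bibitem{Kne} C.~Knessl. Integral representations and asymptotic expansions for Shannon and Renyi entropies. \emph{Appl. Math. Lett.} 11:69--74, 1998.

\bibitem{LRB} N.~Le~Roux and Y.~Bengio. Representational power of restricted Boltzmann machines and deep belief networks. \emph{Neural Comput.} 20:1631--1649, 2008.

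\bibitem{Lin83} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory; and Part II: the exponential family. \emph{Ann. Statist.} 11:86--94 and 783--792, 1983.

\bibitem{Lin86} B.~G. Lindsay. Exponential family mixture models (with least-squares estimators). \emph{Ann. Statist.} 14:124--137, 1986.

\bibitem{LH} J.~L\"ucke and M.~Henniges. Closed-form entropy limits: a tool to monitor likelihood optimization of probabilistic generative models. \emph{AISTATS}, 2012.

\bibitem{LW} J.~L\"ucke and J.~Warnken. On the equality of the ELBO to a sum of entropies at stationary points of learning. arXiv:2209.03077.

\bibitem{MT} J.~Melbourne and T.~Tkocz. Reversals of R\'enyi entropy inequalities under log-concavity. arXiv:2005.10930, 2020.

\bibitem{Morris} C.~N. Morris. Natural exponential families with quadratic variance functions. \emph{Ann. Statist.} 10:65--80, 1982.

\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

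\bibitem{Shu} D.~S. Shucker. Extensions and generalizations of a theorem of Widder and of the theory of symmetric local semigroups. \emph{J. Funct. Anal.} 58:291--309, 1984.

\bibitem{Vel} D.~Velychko, S.~Damm, A.~Fischer and J.~L\"ucke. Learning sparse codes with entropy-based ELBOs. \emph{AISTATS}, 2024. arXiv:2311.01888.

\bibitem{Warn} J.~Warnken, D.~Velychko, S.~Damm, A.~Fischer and J.~L\"ucke. Generative models with ELBOs converging to entropy sums. arXiv:2501.09022.

\bibitem{Yu} Y.~Yu. On the entropy of compound distributions on nonnegative integers. \emph{IEEE Trans. Inform. Theory} 55:3645--3650, 2009.

\end{thebibliography}

\end{document}
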